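\documentclass[a4paper,11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\DeclareMathOperator{\envy}{envy}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{\bf Reforming an Unfair Allocation under Low-Rank Utilities:\\ A Tur\'an Law for Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When indivisible goods are already allocated, making the allocation fair means moving some of them.
Suppose that each of $n$ agents with additive utilities holds $s$ goods, and that envy-freeness up to one good (EF1) is to be reached by pairwise exchanges.
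Yuen, Igarashi, Kamiyama, and Suksompong showed that about $s(n-1)/2$ exchanges may be needed, and conjectured that about $sn/4$ suffice for identical utilities.
We prove this conjecture and show that the two bounds are the extremes of a single law.
If the utility matrix has rank at most $d$, as it does when there are at most $d$ types of agents, then the worst-case number of exchanges is $(s/n)\,t_{d+1}(n)$ up to an additive error of $(d+1)^{O(d)}n$.
Here, $t_{d+1}(n)$ is the number of edges in the Tur\'an graph with $d+1$ parts.
Hence, for fixed $d$ and large $s$, nearly a $1/(d+1)$ fraction of the goods can stay in place however many agents there are, and this fraction is optimal.
Our main tool is a rounding theorem: once at most $(d+1)^{O(d)}n$ suitably chosen goods are set aside, every envy-free fractional allocation of the other goods into shares of equal size can be turned into an exactly EF1 allocation without moving any good that it assigns whole.
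\end{abstract}

\section{Introduction}

The theory of fair division asks how resources should be shared among agents with competing interests.
For \emph{indivisible goods}, the standard benchmark is \emph{envy-freeness up to one good (EF1)} \citep{LiptonMaMo04,Budish11}: each agent should like her bundle at least as much as any other bundle from which some good has been removed.
An EF1 allocation is easy to find when the goods have no owners yet.
Often, however, they do.
Staff belong to teams, machines to laboratories, and exhibits to the branches of a museum, and every reassignment has a cost.
The question is then how much of the existing allocation has to be given up for the sake of fairness.

\citet{YuenIgKa25} formalized this question by counting the pairwise \emph{exchanges} needed to reach EF1.
For $n$ agents with $s$ goods each, they showed that the worst case is about $s(n-1)/2$ exchanges.
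In other words, only a $1/n$ fraction of the goods can be guaranteed to stay in place, which is no better than reallocating the goods without looking at who owns them.
For identical binary utilities, they found that about $sn/4$ exchanges suffice, so that half of the goods stay.
They conjectured the same bound for all identical utilities.
They proved it for two agents, and for three agents under a relaxation of EF1 when $s$ is divisible by~$3$.

These results leave open what makes reformation expensive.
It could be the number of agents, or it could be the diversity of their preferences; the known hard instance has $n$ agents with $n$ linearly independent utility functions.
The distinction matters because preferences are often far less diverse than that.
Agents may fall into a few types, or they may all evaluate goods through the same few attributes, each agent with her own weights.
In both cases, the matrix of utilities has low \emph{rank}.

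In this work, we shall show that for large bundles the cost of reformation is governed by the rank, and we determine this cost for every rank.

\subsection{Our Results}

Let $f_d(n,s)$ be the worst-case number of exchanges needed to reach an EF1 allocation when $n$ agents with additive utilities of rank at most $d$ start with $s$ goods each.
Let $t_D(n)$ be the number of edges in the \emph{Tur\'an graph}, the complete $D$-partite graph on $n$ vertices whose parts are as equal in size as possible.
Formal definitions are given in Section~\ref{sec:prelim}.
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $d\ge 1$, there is a constant $C_d=(d+1)^{O(d)}$ such that for all $n\ge 2$ and $s\ge 1$,
\[
\frac{s}{n}\,t_{d+1}(n)-n\;\le\; f_d(n,s)\;\le\;\frac{s}{n}\,t_{d+1}(n)+C_d\,n .
\]
The lower bound holds even with at most $d$ distinct utility functions.
For fixed $d$, a sequence of exchanges meeting the upper bound can be computed in polynomial time.
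\end{theorem}

With $m=ns$ goods, the main term is at most $\frac{d}{d+1}\cdot\frac m2$, with equality when $d+1$ divides $n$.
Thus, at least $m/(d+1)-2C_dn$ goods are never touched.
The error per agent depends on neither $n$ nor $s$, and the agents may all have different utility functions.
For $d=1$, the main term is $s\lfloor n^2/4\rfloor/n$, which is the formula of \citet{YuenIgKa25} for identical binary utilities, for both parities of $n$.
For $d\ge n-1$, it is their formula $s(n-1)/2$ for general utilities; in that range, their error term is smaller than ours.
Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c||c|c|c}
utilities & main term & additive error & reference \\ \hline\hline
identical \& binary & $s\lfloor n^2/4\rfloor/n$ & $O(n)$ & \citet{YuenIgKa25} \\ \hline
identical & $s\lfloor n^2/4\rfloor/n$ & at most $n$ & Thms.~\ref{thm:identical} and~\ref{thm:lower} \\ \hline
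$d$ types, or rank $d$ & $s\,t_{d+1}(n)/n$ & $(d+1)^{O(d)}n$ & Thms.~\ref{thm:upper} and~\ref{thm:lower} \\ \hline
general & $s(n-1)/2$ & $O(n^2)$ & \citet{YuenIgKa25}
\end{tabular}
\caption{Worst-case number of exchanges needed to reach EF1 for $n$ agents with additive utilities and $s$ goods each.}
\label{tab:results}
\end{table}

In Section~\ref{sec:identical}, we begin with identical utilities.
We show that a greedy algorithm makes at most $s\lfloor n^2/4\rfloor/n+n-1$ exchanges, which proves the conjecture with a small explicit error term.

In Section~\ref{sec:rounding}, we establish the rounding theorem on which the general case rests.
Standard rounding of an envy-free fractional allocation leaves an envy of several goods.
Removing this last bit of envy is the main difficulty, since an allocation that misses EF1 by an arbitrarily small amount can be $\lfloor m/3\rfloor$ reassignments away from every EF1 allocation \citep{KonevPoDe26}.
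We show that a \emph{reserve} of at most $(d+1)^{O(d)}n$ goods, chosen in advance, can absorb the rounding error of every envy-free fractional allocation of the other goods into shares of equal size.
This theorem makes no reference to an initial allocation and may be useful for other objectives.

In Section~\ref{sec:worst}, we solve the fractional version of the reformation problem, whose dual turns out to be a weighted form of Tur\'an's theorem.
We then derive both bounds of Theorem~\ref{thm:main}.

\subsection{Additional Related Work}

Several papers study the repair of an allocation by transferring goods.
\citet{ChandramouleeswaranNiRa25} required that no transfer create or worsen a violation of EF1, and gave a greedy algorithm for identical utilities that makes at most $m$ transfers.
\citet{BredereckDeIn26} analyzed the classical and parameterized complexity of minimizing the number of reassigned goods.
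\citet{KonevPoDe26} bounded the cost of restoring EF1 after a perturbation of the utilities.
\citet{IgarashiKaSu24} and \citet{FrankSu26} asked when two given EF1 allocations are connected by exchanges that preserve fairness.
To our knowledge, the best previous upper bound on $f_d(n,s)$ for $n\ge3$ was the general bound of \citet{YuenIgKa25}, which is based on an algorithm of \citet{BiswasBa18}.
Low-rank utilities have been used in the computation of market equilibria by \citet{KroerPeSo22}.

Our proofs borrow a number of ideas.
Setting aside a small structure that later corrects an approximate solution is the absorbing method of extremal combinatorics \citep{RodlRuSz06}.
Proposition~\ref{prop:spanner} is the existence of barycentric spanners \citep{AwerbuchKl08}, and Lemma~\ref{lem:bulk} is iterated rounding in the style of \citet{BeckFi81}.
Lemma~\ref{lem:outliers} is a two-class version of the iterated matching argument of \citet{BrustleDiNa20}, which builds on \citet{HalpernSh19}.
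Lemma~\ref{lem:coins} combines rounding along each agent's ranking \citep{BudishChKo13} with the quadratic scoring rule of \citet{Brier50}; the use of many copies of a few goods to remove envy appears in the work of \citet{GorantlaMaVe23}.
The counting in Lemma~\ref{lem:turan} follows the inductive proof of the theorem of \citet{Turan41}.

\section{Preliminaries}\label{sec:prelim}

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m=ns$ goods, where $s$ is a positive integer.
Agent $i$ has a utility $u_i(g)\ge0$ for each good $g$, and $u_i(Q)=\sum_{g\in Q}u_i(g)$ for $Q\subseteq M$.
In statements about running time, the utilities are rational.
The \emph{rank} of an instance is the rank of the matrix $(u_i(g))_{i\in N,g\in M}$.
The \emph{spread} of $Q$ for agent $i$ is $\Delta_i(Q)=\max_{g\in Q}u_i(g)-\min_{g\in Q}u_i(g)$, with $\Delta_i(\emptyset)=0$.

An \emph{allocation} of $Q\subseteq M$ is an ordered partition $\cB=(B_1,\dots,B_n)$ of $Q$; by default, $Q=M$.
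It is \emph{equal-sized} if all of its bundles have the same size, and an equal-sized allocation of $M$ is called \emph{$s$-balanced}.
We write $\envy_{ij}(\cB)=u_i(B_j)-u_i(B_i)$, which may be negative.
An allocation is \emph{EF1} if for all $i,j\in N$ with $B_j\neq\emptyset$, some $g\in B_j$ satisfies $u_i(B_i)\ge u_i(B_j\setminus\{g\})$.

A \emph{fractional allocation} of $Q$ consists of vectors $x_1,\dots,x_n\in[0,1]^Q$ with $\sum_i x_{ig}=1$ for all $g\in Q$.
We extend each $u_i$ linearly to $\R^Q$.
A fractional allocation is \emph{equal-sized} if $\sum_g x_{ig}=|Q|/n$ for all $i$, and \emph{envy-free} if $u_i(x_i)\ge u_i(x_j)$ for all $i,j$.

In an \emph{exchange}, two agents swap one good each.
We define $f_d(n,s)$ as the least number such that, in every instance of rank at most $d$, every $s$-balanced allocation can be made EF1 with at most that many exchanges.
The following crude bound will serve for lower-order terms.

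\begin{proposition}\label{prop:misplaced}
If two $s$-balanced allocations disagree on the owners of $k$ goods, then each can be reached from the other with at most $k$ exchanges.
\end{proposition}

\begin{proof}
Let $g$ be a misplaced good that should go to agent $j$.
Since $j$ has the right number of goods, she holds a misplaced good as well.
Exchanging it with $g$ reduces the number of misplaced goods.
\end{proof}

Throughout the paper, $D=d+1\ge2$.
We represent each good $g$ by the vector
\[
v(g)=(1,u_1(g),\dots,u_n(g)),
\]
and extend $v$ to sets and to vectors in $\R^Q$ by linearity.
The first coordinate keeps track of cardinality.
In an instance of rank at most $d$, these vectors span a space of dimension at most $D$.

\begin{proposition}\label{prop:spanner}
Every finite set of vectors spanning a space of dimension at most $D$ has a subset $X$ of size at most $D$ such that each vector in the set is a linear combination of $X$ with coefficients in $[-1,1]$.
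\end{proposition}

\begin{proof}
Among the bases of the span that are contained in the set, take one whose determinant is largest in absolute value, and apply Cramer's rule.
\end{proof}

Given a set $Q$ of at least $D$ goods, we can apply this to the vectors $v(g)$ with $g\in Q$ and pad the result to a set $X\subseteq Q$ of exactly $D$ goods.
We call such an $X$ a \emph{spanner} of $Q$.
For any agent $i$ and $\beta\in\R$, the quantity $u_i(g)-\beta$ is a linear function of $v(g)$, so
\begin{equation}\label{eq:spanner}
\max_{g\in Q}|u_i(g)-\beta|\le\sum_{g\in X}|u_i(g)-\beta|
\qquad\text{and}\qquad
\Delta_i(Q)\le D\cdot\Delta_i(X).
\end{equation}
The second inequality follows from the first by taking $\beta$ midway between the extreme values of $u_i$ on~$X$.

\section{Identical Utilities}\label{sec:identical}

We start with the case where all agents have the same utility function $u$.
For a bundle $A$, let $u^-(A)=u(A)-\max_{g\in A}u(g)$.
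An allocation $(A_1,\dots,A_n)$ is EF1 exactly when $\max_i u^-(A_i)\le\min_j u(A_j)$.
As long as this fails, the \emph{greedy algorithm} selects an agent maximizing $u^-$, called the \emph{giver}, and an agent minimizing $u$, called the \emph{taker}.
It exchanges a most valuable good of the giver with a least valuable good of the taker.
This is the exchange rule of \citet[App.~A]{YuenIgKa25}, with the giver chosen as in the transfer algorithm of \citet{ChandramouleeswaranNiRa25}.

The first part of the analysis parallels those papers and shows that roles never switch and no good moves twice.
The new step is to obtain one inequality from each side of each exchange and to multiply these inequalities, so that the utilities cancel.

\begin{theorem}\label{thm:identical}
For identical utilities, the greedy algorithm turns any $s$-balanced allocation into an EF1 allocation using at most $\frac sn\lfloor n^2/4\rfloor+n-1$ exchanges.
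\end{theorem}

\begin{proof}
Let $\hi_t>\lo_t$ be the maximum of $u^-$ and the minimum of $u$ just before the $t$-th exchange.
Let $g_t$ and $h_t$ be the goods handed over by the giver and the taker, respectively.
Then $s\cdot u(g_t)\ge\hi_t>\lo_t\ge s\cdot u(h_t)$.
After the exchange, the giver's bundle satisfies $u^-\le\hi_t\le u$, and the taker's bundle satisfies $u^-\le\lo_t\le u$.
Hence, $\hi_t$ is non-increasing and $\lo_t$ is non-decreasing, so $\hi_t>\lo_{t'}$ and $u(g_t)>u(h_{t'})$ for \emph{all} exchanges $t,t'$.
It follows that a giver never becomes a taker or vice versa.
A good $g_t$ could therefore move again only as some $h_{t'}$, and a good $h_t$ only as some $g_{t'}$, and both are impossible.
Thus, no good moves twice, and the algorithm stops after some number $T$ of exchanges.

Assume that $T\ge1$, and choose $\mu$ with $\lo_T<s\mu<\hi_T$.
Let $a_t=u(g_t)-\mu>0$ and $b_t=\mu-u(h_t)\in(0,\mu]$.
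Suppose that there are $n_1$ givers and $n_2$ takers.
Discard the last exchange of each taker, and let $T'=T-n_2$ be the number of exchanges retained.
Since $n_2\le n-1$, we may assume that $T'>0$.
For each agent $i$, let $E_i$ be the set of retained exchanges involving her, and let $x_i=|E_i|$.

Consider a taker $j$ and any $t\in E_j$.
Just before her last exchange, her bundle is worth less than $s\mu$.
It consists of the goods $g_{t'}$ with $t'\in E_j$ and of $s-x_j$ original goods, each worth at least $u(h_t)$.
Therefore,
\begin{equation}\label{eq:taker}
(s-x_j)\,b_t>\sum_{t'\in E_j}a_{t'} .
\end{equation}
Next, consider a giver $i$ and any $t\in E_i$.
Let $E\supseteq E_i$ be the set of all her exchanges, and let $t^*$ be the last one.
Just before $t^*$, her bundle without $g_{t^*}$ is worth more than $s\mu$.
It consists of the goods $h_{t'}$ with $t'\in E\setminus\{t^*\}$ and of $s-|E|$ original goods, each worth at most $u(g_t)$.
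Hence, $(s-|E|)\,a_t>\mu+\sum_{t'\in E\setminus\{t^*\}}b_{t'}$.
Since $\mu\ge b_{t^*}$, we get
\begin{equation}\label{eq:giver}
(s-x_i)\,a_t>\sum_{t'\in E_i}b_{t'} .
\end{equation}

In particular, $x_i<s$ for every agent $i$.
For a giver with $x_i>0$, multiplying \eqref{eq:giver} over $t\in E_i$ and applying the AM--GM inequality gives
\[
\left(\frac{s-x_i}{x_i}\right)^{x_i}\prod_{t\in E_i}a_t\ge\prod_{t\in E_i}b_t .
\]
By \eqref{eq:taker}, the same holds for takers with $a$ and $b$ interchanged.
When we multiply over all agents with $x_i>0$, each $a_t$ and each $b_t$ appears once on either side.
Applying the weighted AM--GM inequality to the givers and to the takers separately, we obtain
\[
1\le\prod_{i:\,x_i>0}\left(\frac{s-x_i}{x_i}\right)^{x_i/T'}\le\frac{n_1s-T'}{T'}\cdot\frac{n_2s-T'}{T'} .
\]
This rearranges to $T'\le s\,n_1n_2/(n_1+n_2)$.
The right-hand side is increasing in $n_1$ and $n_2$, and $n_1+n_2\le n$, so $T'\le\frac sn\lfloor n^2/4\rfloor$.
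\end{proof}

\section{Rounding to an EF1 Allocation}\label{sec:rounding}

When utilities differ, agents no longer agree on who is rich and who is poor.
We shall instead construct a fractional allocation and round it.
This section is devoted to the following theorem, and all instances in it have rank at most $d$.

\begin{theorem}\label{thm:rounding}
For every $d\ge1$, there is a constant $C'_d=(d+1)^{O(d)}$ such that the following holds.
Every instance of rank at most $d$ with $n$ agents and $ns$ goods has a set $R\subseteq M$, of size divisible by $n$ and at most $C'_d\,n$, with this property: for every equal-sized envy-free fractional allocation $x$ of $M\setminus R$, there is an $s$-balanced EF1 allocation $\cB$ of $M$ such that $g\in B_i$ whenever $x_{ig}=1$.
For fixed $d$, both $R$ and $\cB$ can be computed in polynomial time.
\end{theorem}

It is essential that the reserve $R$ is removed before $x$ is chosen.
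To see this, consider three agents with identical utilities.
Agent~$1$ holds $s-1$ equally valuable small goods of total utility $1/10$, and each other agent holds $s-1$ worthless goods.
Three further goods of utility $1$, $0$, and $0$ can be split so that the resulting fractional allocation is equal-sized and envy-free.
Yet in an EF1 allocation, no agent has more than $s/2$ small goods.

We first outline the proof.
After one round of picking, it is enough to allocate the remaining goods so that every envy is at most $1$, in units in which each of these goods is worth at most $1$.
As the rank is low, the goods fall into boundedly many clusters of near-copies.
We use them in four ways.
\begin{itemize}
\item The \emph{bulk} is $M\setminus R$. It is allocated by rounding $x$, which leaves each agent with a bounded error.
\item The \emph{outliers} include the goods in small clusters. They are allocated by repeated matchings.
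\item The \emph{coins} come from at most $D$ large clusters. If the goods in each cluster were exact copies, the coins would bring every envy down to at most $1$. Moreover, envy close to $1$ would only run from a certain set of agents to its complement.
\item The \emph{shells} give the agents in this set a small advantage, which makes up for the goods in a cluster not being exact copies.
\end{itemize}
We treat the four parts in turn and then combine them.

\subsection{Bulk}

The first lemma rounds a fractional allocation so that each agent's error can be expressed in terms of a few goods.

\begin{lemma}\label{lem:bulk}
Let $x$ be an equal-sized fractional allocation of a set $Q$ whose size is divisible by $n$.
There is an equal-sized allocation $\cB$ of $Q$, with $g\in B_j$ whenever $x_{jg}=1$, and there are $\zeta_1,\dots,\zeta_n\in\R^Q$ such that for every $j\in N$,
\[
v(B_j)=v(x_j)+v(\zeta_j),\qquad \sum_{g\in Q}\zeta_{jg}=0,\qquad \|\zeta_j\|_1\le2D .
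\]
\end{lemma}

\begin{proof}
We maintain an equal-sized fractional allocation $y$, starting from $y=x$.
Let $E$ be the set of pairs $(j,g)$ with $0<y_{jg}<1$, and call an agent \emph{active} if she appears in more than $2D$ of these pairs.
While $E\neq\emptyset$, consider the polytope of equal-sized fractional allocations that agree with $y$ outside $E$ and preserve $v(y_j)$ for every active agent $j$.

Every good or agent that appears in $E$ appears at least twice.
Each such good contributes one equation, each such inactive agent one equation, and each active agent at most $D$ independent equations, including the one for her size.
If some agent is active, there are thus fewer than $|E|/2+|E|/2$ equations.
Otherwise, there are at most $|E|$, and they are dependent because the equations of the goods and those of the agents have the same sum.
In either case, the rank is less than $|E|$, so a vertex of the polytope has an integral coordinate in $E$.
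We replace $y$ by a vertex and repeat.

The process ends with an integral allocation $\cB$.
At the first moment when agent $j$ is inactive, we still have $v(y_j)=v(x_j)$.
Let $\zeta_j$ be the total change in $y_j$ from then on.
It has at most $2D$ nonzero coordinates, each of absolute value at most $1$, and they sum to zero.
\end{proof}

\subsection{Outliers}

For goods with no special structure, we use repeated maximum-weight matchings.
Within a class of agents, the resulting envy is controlled by a single number $q_i$ per agent, which one may think of as her wealth.

\begin{lemma}\label{lem:outliers}
Let $O$ be a set of goods whose size is divisible by $n$, with $u_i(g)\le1$ for all $i\in N$ and $g\in O$.
Let $N$ be partitioned into two possibly empty classes $N'$ and $N''$.
There are an equal-sized allocation $\cB$ of $O$ and numbers $q_1,\dots,q_n\in[0,1]$ such that
\[
\envy_{ij}(\cB)\le
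\begin{cases}
q_j-q_i&\text{if $i$ and $j$ are in the same class};\\
0&\text{if $i\in N'$ and $j\in N''$};\\
1&\text{if $i\in N''$ and $j\in N'$}.
\end{cases}
\]
\end{lemma}

\begin{proof}
In each round, give one remaining good to every agent in $N'$ so as to maximize the sum of their utilities, and then do the same for $N''$.
Let $g_i^t$ be the good that agent $i$ receives in round $t$.
She likes it at least as much as any good left over by her class in that round.
This gives the second case.
It also gives the third, by comparing $g_i^t$ with $g_j^{t+1}$ and using $u_i(g_j^1)\le1$.

Now fix a class, and consider the complete directed graph on it with weights $\envy_{ij}(\cB)$.
By the optimality of each matching, no cycle has positive weight.
Consider a simple path ending at agent~$j$.
In round $t$, every other agent on the path could have taken her successor's good, with $j$ taking $g_j^{t+1}$ (or, in the last round, the good of the first agent on the path).
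Hence, round $t$ contributes at most $u_j(g_j^t)-u_j(g_j^{t+1})$ to the weight of the path, where the second term is omitted in the last round.
The weight of the path is therefore at most $u_j(g_j^1)\le1$.
Let $q_j$ be the maximum weight of a walk ending at $j$, the empty walk included.
Then $q_j\in[0,1]$ and $q_j\ge q_i+\envy_{ij}(\cB)$.
\end{proof}

\subsection{Coins}

The next lemma is the heart of the argument.
There are $k$ kinds of coins, and agent $i$ values them according to a vector $w_i\in\R^k$.
She carries a rounding error $e_i$, expressed as a real combination of coins, and has wealth $c_i$ from other sources.
We may correct her error only by an \emph{integer} vector $z_i$.
The corrections must preserve the number of coins held by each agent as well as the number of coins of each kind.
Let $\R^k_0$ denote the set of vectors in $\R^k$ whose coordinates sum to zero.

\begin{lemma}\label{lem:coins}
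Let $1\le k\le D$.
For each $i\in N$, let $w_i\in\R^k$, $c_i\in[0,4]$, and $e_i\in\R^k_0$ with $\|e_i\|_\infty\le2D$ be given, and let $\lambda_i=\max_a w_i(a)-\min_a w_i(a)$.
There are $z_1,\dots,z_n\in\R_0^k\cap\Z^k$ with $\sum_i z_i=0$ and $\|z_i\|_\infty\le7D^3$, and numbers $\rho_1,\dots,\rho_n\in[0,1]$, such that for all $i,j\in N$,
\begin{equation}\label{eq:coins}
w_i\cdot\big((e_j+z_j)-(e_i+z_i)\big)\le\lambda_i\Big(c_i-c_j+\min\big\{1,\ \rho_j-\rho_i+\tfrac14\big\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $k\ge2$.
Subtracting the mean from all $e_i$ does not affect \eqref{eq:coins}, so we may assume that $\sum_ie_i=0$ and $\|e_i\|_\infty\le4D$.
We shall assign a target region to each agent and then shift all regions by a common vector so that supply meets demand.
Below, $S$ ranges over the nonempty proper subsets of $\{1,\dots,k\}$, and $y(S)=\sum_{a\in S}y(a)$ for $y\in\R^k$.

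\medskip\noindent\textbf{Target regions.}
Let $\pi_i(1),\dots,\pi_i(k)$ list the kinds in non-increasing order of $w_i$.
For $1\le t<k$, let $S_{i,t}=\{\pi_i(1),\dots,\pi_i(t)\}$, and let $\cC_i$ be the chain formed by these sets.
Let $\delta_{i,t}$ be the vector with $1$ in coordinate $\pi_i(t)$, $-1$ in coordinate $\pi_i(t+1)$, and $0$ elsewhere.
Every $y\in\R^k_0$ satisfies
\begin{equation}\label{eq:basis}
y=\sum_{t=1}^{k-1}y(S_{i,t})\,\delta_{i,t}.
\end{equation}
Thus, the numbers $y(S_{i,t})$ are coordinates on $\R^k_0$, and they are all integers exactly when $y\in\Z^k$.
The numbers $w_i\cdot\delta_{i,t}$ are non-negative and sum to $\lambda_i$.
Hence, there is a probability vector $\alpha_i$, indexed by the sets $S$ and supported on $\cC_i$, such that
\begin{equation}\label{eq:alpha}
w_i\cdot y=\lambda_i\sum_S\alpha_i(S)\,y(S)\qquad\text{for all }y\in\R^k_0 .
\end{equation}
For every $S$, define the number
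\[
\sigma_i(S)=k\big(2\alpha_i(S)-\|\alpha_i\|_2^2\big)-c_i\in[-k-4,\,k].
\]
Define $p_i\in\R^k_0$ by $p_i(\pi_i(t))=3k^2\big(\frac{k+1}2-t\big)$, and let $\varphi(S)=3k^2|S|(k-|S|)/2$.
Then $p_i(S)=\varphi(S)$ for $S\in\cC_i$, while $p_i(S)\le\varphi(S)-3k^2$ for $S\notin\cC_i$.
The target region of agent $i$ is
\[
\Omega_i=\big\{p_i+\xi\;:\;\xi\in\R^k_0\text{ and }\sigma_i(S)\le\xi(S)\le\sigma_i(S)+1\text{ for all }S\in\cC_i\big\}.
\]
Each such $\xi$ has $|\xi(S)|\le3k$ for $S\in\cC_i$.
By \eqref{eq:basis}, it follows that $\|\xi\|_\infty\le6k$ and that $\xi(S)\le3k(k-1)$ for every $S$.
Consequently, every $y\in\Omega_i$ satisfies $\|y\|_\infty\le3k^3$ and
\begin{equation}\label{eq:offchain}
y(S)\le\varphi(S)-3k\le\varphi(S)+\sigma_i(S)\qquad\text{for all }S\notin\cC_i .
\end{equation}

\medskip\noindent\textbf{Matching supply and demand.}
Let $U=\{\tau\in\R^k_0:\|\tau\|_\infty\le3k^3\}$.
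For $\tau\in U$, let
\[
Y_i(\tau)=(\tau+\Omega_i)\cap(e_i+\Z^k).
\]
A point $y$ of $Y_i(\tau)$ is specified by choosing each $y(S_{i,t})$ from a translate of $\Z$ within a closed interval of length $1$, which leaves one or two options.
Hence, $Y_i(\tau)$ is nonempty, and it consists of some point $y_i^0$ plus all subset sums of some of the vectors $\delta_{i,t}$.

Consider the correspondence $\Phi(\tau)=\tau-\frac1n\sum_i\conv Y_i(\tau)$.
Its values are nonempty, convex, and compact, and they are contained in $U$ because $\Omega_i\subseteq U=-U$.
Its graph is closed: if $\tau_\ell\to\tau$, then along a subsequence each set $Y_i(\tau_\ell)$ is constant, and it is contained in $Y_i(\tau)$ since $\Omega_i$ is closed.
By Kakutani's fixed-point theorem, some $\tau\in U$ satisfies $\tau\in\Phi(\tau)$, that is, $0\in\sum_i\conv Y_i(\tau)$.

For this $\tau$, the vector $-\sum_iy_i^0$ is a combination of the available vectors $\delta_{i,t}$ with coefficients in $[0,1]$.
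It is integral because $\sum_ie_i=0$.
The vectors $\delta_{i,t}$ are columns of the incidence matrix of a directed multigraph, which is totally unimodular, so the coefficients can be taken in $\{0,1\}$.
We obtain points $y_i\in Y_i(\tau)$ with $\sum_iy_i=0$.
The vectors $z_i=y_i-e_i$ are integral, sum to zero, and satisfy $\|z_i\|_\infty\le6k^3+4D\le7D^3$.

\medskip\noindent\textbf{Bounding the envy.}
By the definition of $\Omega_j$ and by \eqref{eq:offchain}, there are numbers $r_j(S)\in[0,1]$, equal to zero for $S\notin\cC_j$, such that
\[
y_j(S)\le\tau(S)+\varphi(S)+\sigma_j(S)+r_j(S)\qquad\text{for all }S,
\]
with equality for $S\in\cC_j$.
Let $\rho_j=\langle\alpha_j,r_j\rangle\in[0,1]$, where the inner product is over the sets $S$.
Fix $i$ and $j$, and let $\theta=\|\alpha_i-\alpha_j\|_2$.
Since $\alpha_i$ is a probability vector supported on $\cC_i$,
\begin{align*}
\sum_S\alpha_i(S)\big(y_j(S)-y_i(S)\big)
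&\le\langle\alpha_i,\sigma_j-\sigma_i\rangle+\langle\alpha_i,r_j\rangle-\rho_i\\
&=c_i-c_j-k\theta^2+\langle\alpha_i,r_j\rangle-\rho_i .
\end{align*}
As $\langle\alpha_i,r_j\rangle\le1$, this is at most $c_i-c_j+1$.
By the Cauchy--Schwarz inequality, we also have $\langle\alpha_i,r_j\rangle\le\rho_j+\theta\sqrt k$.
Since $\theta\sqrt k-k\theta^2\le1/4$, the expression is also at most $c_i-c_j+\rho_j-\rho_i+1/4$.
Together with \eqref{eq:alpha}, this proves \eqref{eq:coins}.
\end{proof}

\subsection{Shells}

Lemma~\ref{lem:coins} may leave no room to spare, so even a tiny difference between two coins of the same kind could break EF1.
The last lemma peels a shell off a cluster.
The shell can later give any set of agents an advantage over the others, and each favored agent finds this advantage large compared to her spread on the rest of the cluster.
Importantly, the shell is chosen before this set of agents is known.

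\begin{lemma}\label{lem:shell}
Let $\Gamma$ be a positive integer, and let $L=D^3(\Gamma+2)+D$.
Every set $Q$ of at least $nL$ goods has a subset $Z$ of size $nL$ with the following property.
For every $N^*\subseteq N$, there is an equal-sized allocation $\cB$ of $Z$ such that
\begin{enumerate}
\item[(a)] $\envy_{ij}(\cB)\le L\cdot\Delta_i(Q)$ for all $i,j\in N$;
\item[(b)] $\envy_{ij}(\cB)\le-\Gamma\cdot\Delta_i(Q\setminus Z)$ for all $i\in N^*$ and $j\notin N^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=D(\Gamma+2)$ and $T=Dh$, so that $L=D(T+1)$.
Starting from $Q$, remove a spanner of the remaining goods $n(T+1)$ times, and let $Z$ be the union of these \emph{original} spanners.

Given $N^*$, first let the agents in $N^*$, one after another, take their $T$ favorite remaining goods of $Z$.
Then let each other agent, $h$ times in a row, take a spanner of the remaining goods of $Z$.
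Every agent now has $T$ goods.
Allocate the set $Z'$ of leftover goods by applying Lemma~\ref{lem:bulk} to the uniform fractional allocation.
Since $\zeta_j$ has coordinate sum zero and $\|\zeta_j\|_1\le2D$, we have $|u_i(\zeta_j)|\le D\cdot\Delta_i(Z')$.
Hence, $Z'$ contributes at most $2D\cdot\Delta_i(Z')$ to any envy of agent $i$.
Part (a) follows because $T+2D\le L$.

For part (b), let $\beta$ be agent $i$'s utility for the worst of her $T$ picks.
These picks are worth at least $T\beta$ to her, and every good remaining after them is worth at most $\beta$.
Each spanner $X$ taken by agent $j$ is a spanner of a superset of $Z'$, so \eqref{eq:spanner} gives
\[
D\beta-u_i(X)=\sum_{g\in X}|u_i(g)-\beta|\ge\max_{g\in Z'}\big(\beta-u_i(g)\big)\ge\Delta_i(Z').
\]
Summing over the $h$ spanners, we get $\envy_{ij}(\cB)\le-(h-2D)\cdot\Delta_i(Z')=-\Gamma D\cdot\Delta_i(Z')$.
Finally, only $nT$ goods were taken, so $Z'$ contains one of the original spanners.
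This is a spanner of a superset of $Q\setminus Z$, and so $\Delta_i(Q\setminus Z)\le D\cdot\Delta_i(Z')$ by \eqref{eq:spanner}.
\end{proof}

\subsection{Combining the Parts}

We are now ready to construct the reserve.

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
We use the constants
\[
K=7D^3,\quad \Gamma_0=2DK+4D,\quad \Gamma=D\Gamma_0,\quad L=D^3(\Gamma+2)+D,\quad \varepsilon=\frac1{24(\Gamma_0+DL)} .
\]

\medskip\noindent\textbf{Step 1: First picks.}
Let each agent $i$ in turn take a favorite remaining good $g_i^*$, and let $M'$ be the set of goods left.
If $u_i(g_i^*)>0$, rescale $u_i$ so that $u_i(g_i^*)=1$; this affects neither the rank nor any fairness condition.
Otherwise, $u_i$ vanishes on $M'$.
All utilities on $M'$ now lie in $[0,1]$.
It suffices to find an equal-sized allocation of $M'$ that respects the goods assigned whole by $x$ and in which every envy is at most $1$.
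Indeed, the envy of agent $i$ on $M'$ is then at most $u_i(g_i^*)$, so she does not envy agent $j$ once $g_j^*$ is removed.

\medskip\noindent\textbf{Step 2: The reserve.}
The points $(u_i(g))_{i\in N}$ with $g\in M'$ lie in the $\ell_\infty$ unit ball of a space of dimension at most $D$.
Take a maximal subset of them with pairwise distances greater than $\varepsilon/2$.
By comparing volumes, it has at most $J=(1+4/\varepsilon)^D$ points.
Assigning each good to a nearest such point partitions $M'$ into at most $J$ \emph{clusters}, and every cluster $Q$ has $\Delta_i(Q)\le\varepsilon$ for all $i$.

Call a cluster \emph{large} if it has at least $n(L+K)$ goods.
Set $C'_d=J(L+K)+2=D^{O(D)}$.
If no cluster is large, then $m\le C_d'n$, and we take $R=M$ and use the round-robin algorithm.
Otherwise, for each large cluster $Q$, let $Z_Q$ be the \emph{shell} given by Lemma~\ref{lem:shell}, and call $Q^\circ=Q\setminus Z_Q$ its \emph{core}.
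Let $\omega_i\le\varepsilon$ be the maximum of $\Delta_i(Q^\circ)$ over all large clusters $Q$.

We apply Proposition~\ref{prop:spanner} twice.
First, apply it to the vectors $v(g)-v(g')$ with $g$ and $g'$ in the same core.
The vectors that it returns come from at most $D$ clusters, which we call \emph{selected}, and
\begin{equation}\label{eq:selected}
\omega_i\le D\sum_{Q\text{ selected}}\Delta_i(Q^\circ)\qquad\text{for all }i\in N.
\end{equation}
Second, choose a representative $g_Q\in Q^\circ$ for every large cluster, and apply the proposition to the vectors $v(g_Q)$.
We get large clusters $Q_1,\dots,Q_k$ with $1\le k\le D$, and for each large cluster $Q$ a vector $\gamma_Q\in[-1,1]^k$ such that
\begin{equation}\label{eq:gamma}
v(g_Q)=\sum_{a=1}^k\gamma_Q(a)\,v(g_{Q_a}).
\end{equation}
The first coordinate shows that $\sum_a\gamma_Q(a)=1$.

For each $a$, designate $nK$ goods of $Q_a^\circ$ as \emph{coins of kind $a$}.
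The \emph{bulk} $W$ consists of all other goods in the cores, except that fewer than $n$ of them are dropped to make $|W|$ divisible by $n$.
The set $O$ of \emph{outliers} consists of the goods of $M'$ that are not in the bulk, are not coins, and are not in the shell of a selected cluster.
Its size is divisible by $n$.
Let $R=M\setminus W$.
Apart from the first picks and the dropped goods, each cluster contributes at most $n(L+K)$ goods to $R$, so $|R|\le C'_dn$.

\medskip\noindent\textbf{Step 3: Allocating the bulk, the outliers, and the coins.}
Let $x$ be an equal-sized envy-free fractional allocation of $W$.
Allocate $W$ by Lemma~\ref{lem:bulk}, obtaining $\cB^W$ and $\zeta_1,\dots,\zeta_n$.
This respects the goods that $x$ assigns whole, and $\envy_{ij}(\cB^W)\le u_i(\zeta_j)-u_i(\zeta_i)$.
Writing $Q(g)$ for the cluster of $g$, define
\[
w_i=\big(u_i(g_{Q_1}),\dots,u_i(g_{Q_k})\big)
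\qquad\text{and}\qquad
e_j=\sum_{g\in W}\zeta_{jg}\,\gamma_{Q(g)} .
\]
Then $e_j\in\R^k_0$ and $\|e_j\|_\infty\le2D$.
By \eqref{eq:gamma}, we have $w_i\cdot e_j=\sum_g\zeta_{jg}\,u_i(g_{Q(g)})$, and hence $|u_i(\zeta_j)-w_i\cdot e_j|\le2D\omega_i$.

Let $\lambda_i=\max_aw_i(a)-\min_aw_i(a)\in[0,1]$.
Let $N'$ be the set of agents with $\lambda_i<1/6$, and let $N''=N\setminus N'$.
The agents in $N'$ care little about which coins they get, so we favor them with the outliers and favor the others with the coins.
Specifically, allocate $O$ by Lemma~\ref{lem:outliers}, obtaining $\cB^O$ and $q_1,\dots,q_n$.
Apply Lemma~\ref{lem:coins} with $c_i=q_i+3$ for $i\in N'$ and $c_i=q_i$ for $i\in N''$, and give agent $j$ exactly $K+z_j(a)\ge0$ coins of kind $a$.

This defines an equal-sized allocation $\cB^C$ of the coins.
Agent $i$'s utility for the $kK$ coins of agent $j$ differs from $K\sum_aw_i(a)+w_i\cdot z_j$ by at most $DK\omega_i$.
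Setting
\[
E_{ij}=\envy_{ij}(\cB^O)+w_i\cdot\big((e_j+z_j)-(e_i+z_i)\big),
\]
we therefore have
\begin{equation}\label{eq:threeparts}
\envy_{ij}(\cB^W)+\envy_{ij}(\cB^O)+\envy_{ij}(\cB^C)\le E_{ij}+\Gamma_0\,\omega_i .
\end{equation}

\medskip\noindent\textbf{Step 4: Locating the tight pairs.}
Let
\[
N^*=\{i\in N':q_i<1/2\}\cup\{i\in N'':\rho_i<1/2\},
\]
and call a pair $(i,j)$ \emph{critical} if $i\in N^*$ and $j\notin N^*$.
We claim that $E_{ij}\le1$ for all pairs, and that $E_{ij}\le23/24$ for all pairs that are not critical.
We use Lemma~\ref{lem:outliers} and \eqref{eq:coins}.
\begin{itemize}
\item If $i\in N'$ and $j\in N''$, then $c_i-c_j\le4$, so $E_{ij}\le5\lambda_i\le5/6$.
\item If $i\in N''$ and $j\in N'$, then $c_i-c_j\le-2$, so $E_{ij}\le1-\lambda_i\le5/6$.
\item If $i$ and $j$ are in the same class, then $c_i-c_j=q_i-q_j$, so
\[
E_{ij}\le(1-\lambda_i)(q_j-q_i)+\lambda_i\min\big\{1,\ \rho_j-\rho_i+\tfrac14\big\}\le1 .
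\]
Suppose that the pair is not critical.
If the class is $N'$, then $q_j-q_i\le1/2$, and $E_{ij}\le(1+\lambda_i)/2\le7/12$.
If the class is $N''$, then $\rho_j-\rho_i\le1/2$, and $E_{ij}\le1-\lambda_i/4\le23/24$.
\end{itemize}

\medskip\noindent\textbf{Step 5: Allocating the shells.}
Allocate the shell of each selected cluster by Lemma~\ref{lem:shell} with the set $N^*$.
This completes an equal-sized allocation of $M'$.
For a critical pair $(i,j)$, part (b) of that lemma and \eqref{eq:selected} show that the shells contribute at most $-\Gamma_0\,\omega_i$ to the envy.
By \eqref{eq:threeparts}, the total envy is at most $E_{ij}\le1$.
For any other pair, the shells contribute at most $DL\varepsilon$ by part (a), and the total envy is at most $23/24+(\Gamma_0+DL)\varepsilon=1$.
By Step~1, the resulting allocation of $M$ is EF1.

\medskip\noindent\textbf{Running time.}
For fixed $d$, spanners can be found by enumeration and the clusters greedily.
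Lemmas~\ref{lem:bulk} and~\ref{lem:outliers} require polynomially many linear programs, matchings, and shortest-path computations.
In Lemma~\ref{lem:coins}, the sets $Y_i(\tau)$ for $\tau\in U$ are constant on each face of an arrangement of $O(nk^5)$ hyperplanes in dimension $k-1$.
There are polynomially many faces, and for each of them, finding $y_i\in Y_i(\tau)$ with $\sum_iy_i=0$ is a network flow problem.
\end{proof}

\section{Worst-Case Bounds}\label{sec:worst}

We now return to exchanges and prove the two halves of Theorem~\ref{thm:main}.

\subsection{Upper Bound}

Suppose for a moment that goods are divisible, and that each pair of agents $i,j$ swaps a $P_{ij}$ fraction of their initial bundles.
Taking $P_{ij}=1/n$ for all pairs makes all bundles the same, at a cost of $\frac sn\binom n2$ exchanges.
The next lemma shows that in dimension $D$, the complete graph in this count can be replaced by the Tur\'an graph.

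\begin{lemma}\label{lem:turan}
Let $V_1,\dots,V_n$ be vectors with first coordinate $1$ that span a space of dimension at most $D$, and let $\overline V$ be their mean.
There is a symmetric non-negative $n\times n$ matrix $P$, with at most $2Dn$ nonzero entries, such that
\[
\sum_jP_{ij}V_j=\overline V\quad\text{for all }i\in N
\qquad\text{and}\qquad
\sum_{i<j}P_{ij}\le\frac{t_D(n)}n .
\]
\end{lemma}

\begin{proof}
Let $\mathcal K=\{y\in\R^n:\sum_jy_jV_j=0\}$, and let $\mathcal L$ be the space of symmetric matrices whose rows all lie in $\mathcal K$.
Consider the linear program of maximizing $\tr F$ over $F\in\mathcal L$ subject to $F_{ij}\ge-1$ for all $i,j$.
It is feasible, and it is bounded because every row of $F$ sums to zero.
Let $F$ be optimal.
By duality, there is a symmetric non-negative matrix $Y$ such that $I+Y$ is orthogonal to $\mathcal L$ and
\[
\tr F=\sum_{i,j}Y_{ij}\ge2\sum_{i<j}Y_{ij}.
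\]
For $y\in\mathcal K$, we have $yy^\top\in\mathcal L$ and hence $y^\top(I+Y)y=0$.
Any set of more than $D$ indices supports a nonzero $y\in\mathcal K$.
Thus, no principal submatrix of $I+Y$ of order greater than $D$ is positive definite.

We partition $N$ into sets $S_1,S_2,\dots$ as follows.
Among the subsets $S$ of the indices not yet used, let $S_p$ maximize
\[
|S|-\sum_{i,j\in S,\ i<j}Y_{ij},
\]
and subject to this, let it be as small as possible.
A singleton has value $1$, so $S_p\neq\emptyset$.
Removing any $i\in S_p$ strictly decreases the value, so $\sum_{j\in S_p\setminus\{i\}}Y_{ij}<1$.
The submatrix of $I+Y$ on $S_p$ is therefore strictly diagonally dominant and hence positive definite, which implies that $|S_p|\le D$.
Adding an index $j$ from a later set does not increase the value, so $\sum_{i\in S_p}Y_{ij}\ge1$.

List the indices set by set, in positions $0,\dots,n-1$.
The index in position $\ell$ is preceded by at least $\lfloor\ell/D\rfloor$ complete sets.
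Therefore,
\[
\sum_{i<j}Y_{ij}\ge\sum_{\ell=0}^{n-1}\left\lfloor\frac\ell D\right\rfloor=\binom n2-t_D(n),
\]
where the equality holds because the middle sum counts the pairs of positions that are congruent modulo~$D$.

Now let $P_{ij}=(1+F_{ij})/n$.
This matrix is symmetric and non-negative, and $\sum_jP_{ij}V_j=\overline V$ for all $i$.
Since the entries of $F$ sum to zero,
\[
\sum_{i<j}P_{ij}=\frac1n\left(\binom n2-\frac{\tr F}2\right)\le\frac{t_D(n)}n .
\]
Finally, the equations $\sum_jP_{ij}V_j=\overline V$ have rank at most $Dn$ in the non-negative variables $P_{ij}$ with $i\le j$.
A basic solution minimizing $\sum_{i<j}P_{ij}$ thus has at most $2Dn$ nonzero entries.
\end{proof}

To obtain the upper bound, we set the reserve aside, apply this lemma to what remains of the initial bundles, and round.
Some care is needed to ensure that almost every exchange sends both of its goods to their final owners.

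\begin{theorem}\label{thm:upper}
For all $d\ge1$, $n\ge2$, and $s\ge1$, we have $f_d(n,s)\le\frac sn\,t_{d+1}(n)+C_d\,n$, where $C_d=2C'_d+6(d+1)$.
For fixed $d$, the exchanges can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $R$ be the reserve from Theorem~\ref{thm:rounding}, and let $s'=s-|R|/n$.
If $s'=0$, the result follows from Proposition~\ref{prop:misplaced}, so assume that $s'>0$.
While some agent holds more than $|R|/n$ goods of $R$, let her exchange one of them for a good outside $R$ with an agent who holds fewer than $|R|/n$ goods of $R$.
After at most $|R|$ exchanges, every agent $j$ holds a set $A'_j$ of exactly $s'$ goods outside $R$.

Apply Lemma~\ref{lem:turan} to the vectors $V_j=v(A'_j)/s'$.
The first coordinate shows that the rows, and hence the columns, of $P$ sum to $1$.
Consider the polytope of fractional allocations $x$ of $M\setminus R$ such that
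\[
v(x_i)=s'\,\overline V\quad\text{for all }i
\qquad\text{and}\qquad
\sum_{g\in A'_j}x_{ig}=s'P_{ij}\quad\text{for all }i,j .
\]
It contains the point with $x_{ig}=P_{ij}$ for $g\in A'_j$.
After deleting the variables that belong to pairs with $P_{ij}=0$, it is described by non-negativity constraints and by equations of rank at most $|M\setminus R|+Dn+2Dn$.
Hence, a vertex $x$ has at most that many positive coordinates, and so it splits at most $3Dn$ goods.
All vectors $v(x_i)$ coincide, so $x$ is equal-sized and envy-free.
Let $\cB$ be the EF1 allocation that Theorem~\ref{thm:rounding} provides for $x$.

Let $n_{ij}\le s'P_{ij}$ be the number of goods $g\in A'_j$ with $x_{ig}=1$.
These goods belong to agent $i$ in $\cB$.
For each pair $i<j$, make $\min\{n_{ij},n_{ji}\}$ exchanges of such goods between agents $i$ and $j$.
This takes at most $s'\sum_{i<j}P_{ij}\le\frac sn\,t_D(n)$ exchanges in total.

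Every good that is still misplaced lies in $R$, or is split by $x$, or is one of $\sum_{i<j}|n_{ij}-n_{ji}|$ further goods.
By the symmetry of $P$, the last sum is at most $\sum_{i,j}(s'P_{ij}-n_{ij})$, which is the number of split goods.
By Proposition~\ref{prop:misplaced}, at most $|R|+6Dn$ more exchanges lead to $\cB$.
Adding up the three phases gives the bound.
Both $P$ and $x$ are found by linear programming, so the running time follows from Theorem~\ref{thm:rounding}.
\end{proof}

\subsection{Lower Bound}

In the hard instance of \citet{YuenIgKa25}, each agent values all goods except her own.
Replacing agents by groups in that instance would give $d$ groups for $d$ utility functions.
To obtain $d+1$ groups, we add one group whose goods everybody values twice as much.

\begin{theorem}\label{thm:lower}
For all $d\ge1$, $n\ge2$, and $s\ge1$, there are an instance with at most $d$ distinct utility functions and an $s$-balanced allocation $\cA$ such that every $s$-balanced EF1 allocation disagrees with $\cA$ on the owners of at least $\frac{2s}n\,t_{d+1}(n)-2n$ goods.
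In particular, $f_d(n,s)\ge\frac sn\,t_{d+1}(n)-n$.
\end{theorem}

\begin{proof}
Partition the agents into groups $N_0,\dots,N_d$ whose sizes $n_0,\dots,n_d$ differ by at most one, so that $2t_{d+1}(n)=n^2-\sum_kn_k^2$.
Let $M_k$ be the set of $sn_k$ goods held by $N_k$ in $\cA$.
For $k\ge1$, the $k$-th utility function assigns $2$ to each good in $M_0$, $0$ to each good in $M_k$, and $1$ to every other good.
The agents in $N_k$ have the $k$-th function, and those in $N_0$ have the first.

Let $\cB$ be an $s$-balanced EF1 allocation.
No envy exceeds $2$, so $u_i(B_i)\ge u_i(M)/n-2$ for every agent $i$.
For $i\in N_k$ with $k\ge1$, subtracting $s$ from both sides gives
\[
|B_i\cap M_0|-|B_i\cap M_k|\ge\frac sn(n_0-n_k)-2 .
\]
Let $\kappa_k$ be the number of goods of $M_k$ that are held by $N_k$ in $\cB$.
Summing over all $i\notin N_0$, we obtain
\[
(sn_0-\kappa_0)-\sum_{k=1}^d\kappa_k\ge\frac sn\left(n_0(n-n_0)-\sum_{k=1}^dn_k^2\right)-2n,
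\]
that is, $\sum_{k=0}^d\kappa_k\le\frac sn\sum_{k=0}^dn_k^2+2n$.
Hence, the number of goods that change owners is at least
\[
ns-\sum_{k=0}^d\kappa_k\ge\frac{2s}n\,t_{d+1}(n)-2n .
\]
Each exchange moves two goods, and the instance has rank at most $d$, so the bound on $f_d(n,s)$ follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish Theorem~\ref{thm:main}.
The lower bound uses only that each agent receives her proportional share up to the value of one most valuable good.
Settling for this much weaker guarantee would therefore not reduce the main term.

\section{Conclusion and Future Work}

In this paper, we have determined the worst-case number of exchanges needed to make an $s$-balanced allocation EF1 under additive utilities of rank at most $d$, up to a number of exchanges per agent that depends only on $d$.
For large bundles, the fraction of goods that can be left in place for any number of agents is $1/(d+1)$.
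The case of identical utilities confirms the conjecture of \citet{YuenIgKa25}.

Our error term is exponential in $d$ because of the clustering step, so the upper bound is informative only when $s$ is large compared to $(d+1)^{O(d)}$.
It would be interesting to know whether a reserve of $\mathrm{poly}(d)\cdot n$ goods suffices in Theorem~\ref{thm:rounding}.
For identical utilities, the exact worst case remains open within a range of $O(n)$.
One could also ask for the corresponding law when goods are transferred rather than exchanged.
Twice our upper bound applies there, but our lower bound relies on the bundle sizes being preserved.
Finally, Step~1 in the proof of Theorem~\ref{thm:rounding} is specific to goods, and we leave the case of chores for future work.

\end{document}
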